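# Linearized optimism: The exact regret of faster learning for stores on wheels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimistic learning of mobile-store layouts requires a nonconvex maximization over a confidence ellipsoid. The CA-O Faster Learning algorithm of Cao, Qi and Zhang (2025) replaces it by one linearization, and is guaranteed to work only after order $\sqrt T$ days of random layouts. We determine what it does after a shorter warm-up, in a city whose districts have unknown base demand and distance sensitivity. With a warm-up independent of the horizon, the algorithm still learns, but in rare bursts triggered by sales noise. Each district's regret exponent oscillates forever between $1/2$ and $3/4$. With a warm-up of $T^a$ days, the exponent is an explicit sawtooth function of $a$. It is optimal exactly for $a=1/2,1/6,1/18,\dots$ and equals $3/4$ for $a=1/4,1/12,\dots$. With $k$ linearizations per day, the sharp worst-case exponent is $\frac12+\frac1{2k+2}$. Thus no fixed number of linearizations reproduces exact optimism, whereas $\lceil\log T\rceil$ of them give regret $O(\sqrt T\log T)$ without the long warm-up. The results also cover dynamic pricing with linear demand.

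**Keywords:** Mobile retail, continuous approximation, optimism, incomplete learning, forced exploration

## 1 Introduction

A retailer with stores on wheels can change their spacing every morning and learn from sales how far customers will walk. Cao et al. (2025) combine continuous approximation (CA) with optimism to guide this process. Their CA-O Learning algorithm finds the most profitable demand parameter in a confidence ellipsoid. Their CA-O Faster Learning algorithm linearizes the optimal profit at the current estimate and maximizes the linearization in closed form. In their experiments it runs about 200 times faster.

The guarantee for the faster algorithm requires a warm-up of order $\sqrt T$ days with random layouts, although their case study uses one such day. Under their smoothness assumption, a warm-up of $\sqrt T$ days already estimates demand well enough to commit. The guarantee therefore does not reveal what the linearized step contributes. We ask: *how much does linearized optimism explore by itself?* Two forces compete.

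**A trap.** There is one store spacing whose profit the retailer knows best. If the estimated optimal spacing coincides with it, linearization recommends it again, and the new sales leave both spacings unchanged. The algorithm drifts toward this situation.

**Amplified noise.** Each linearization magnifies any small discrepancy between the two spacings. The magnification grows with time, until sales noise throws the algorithm out of the trap.

We find the exact outcome of this competition. Let $k$ be the number of linearizations per day, so that $k=1$ is CA-O Faster Learning. Our contributions are as follows.

I. *A guarantee with a short warm-up.* After $O(\log(1/\delta))$ random days, regret is $O(T^{\frac12+\frac1{2k+2}}\log(T/\delta))$ with probability $1-2\delta$. The constant does not depend on $k$ (Theorem 1).

II. *Exact regret exponents.*

  a) For almost every demand parameter, the exponent above is attained. Each district's regret exponent has limit superior $\frac12+\frac1{2k+2}$ and limit inferior $\frac12$ (Theorem 2).

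  b) We compute the exponent for every polynomial warm-up length (Theorem 3). For $k=1$, a warm-up of $T^{1/6}$ days gives regret $T^{1/2+o(1)}$, while the longer warm-up of $T^{1/4}$ days gives $T^{3/4+o(1)}$.

III. *A method.* We reduce the dynamics of each district to a scalar recursion with multiplicative noise. The argument never requires the chosen parameter to be optimistic relative to the truth.

Section 2 reviews related work, and Section 3 gives the model. Section 4 describes the algorithm and the recursion. Section 5 states the regret results, Section 6 interprets them, and Section 7 concludes. The appendices contain all proofs.

## 2 Literature review

**Continuous approximation.** Ouyang and Daganzo (2006) study how CA solutions translate into discrete layouts, and Chen and Xie (2026) identify asymptotically optimal layouts for Euclidean location–routing. Cao et al. (2025) bound regret by a learning term and a discretization term. We study the learning term and evaluate decisions in the CA model, as they do in their Appendix E.3.

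**Computation in linear bandits.** Exact optimism gives regret $\tilde O(\sqrt T)$ (Dani et al. 2008, Abbasi-Yadkori et al. 2011), but its optimization step can be NP-hard. Efficient alternatives achieve this rate through scheduled exploration (Rusmevichientong and Tsitsiklis 2010, Zhang et al. 2025) or randomization (Abeille et al. 2025). Successive linearization is a classical method for maximizing convex functions (Konno 1976, Journée et al. 2010). Neither that method nor the rate $\sqrt T$ is new here. Our subject is the regret caused by stopping the method after $k$ steps. The only earlier bound we know for this policy is Theorem 3 of Cao et al. (2025), for $k=1$ and a warm-up of order $\sqrt T$.

**Incomplete learning.** Greedy least squares can settle on a wrong action (Lai and Robbins 1982, den Boer and Zwart 2014, Keskin and Zeevi 2018). We take from this literature the idea of an uninformative action. We also use its trade-off between action dispersion and estimation error (Keskin and Zeevi 2014). Linearized optimism turns out to be captured by such actions and released again, infinitely often.

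**Noise and stability.** Pemantle (1990) proves escape from unstable equilibria when the noise remains nondegenerate there. Our noise vanishes at the trap, as in on–off intermittency (Platt et al. 1993). For lower bounds we use Gaussian Bayesian embedding, a standard device in adaptive control (Sternby 1977, Kumar 1990).

## 3 The model of mobile retail stores with unknown distance sensitivity

### 3.1 Formulation

**Decisions and profit.** A city has $m$ districts. On day $t$ the retailer chooses a spacing $q_{ti}$ for district $i$ from a compact interval $\mathcal I\subset(0,\infty)$. Put $\kappa(q)=(1,q)^\top$. Demand density is $\theta_i^\top\kappa(q)$, where $\theta_i=(\alpha_i,\beta_i)$ contains base demand and distance sensitivity. District profit is

$$r_i(\theta_i,q)=\theta_i^\top\phi_i(q)-h_i(q),\qquad \phi_i(q)=\mu_i(q)\kappa(q). \tag{1}$$

The known margin $\mu_i$ is affine and positive on $\mathcal I$, and the known cost $h_i$ is $C^2$. Total profit is $r_\theta(\mathbf q)=\sum_i r_i(\theta_i,q_i)$, and its maximum over $\mathbf q$ is $J(\theta)$. Let $Q_i(\theta_i)$ be a measurable choice of maximizer of (1), and let $\mathbf Q=(Q_i)_i$.

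**Observations.** With true parameter $\theta^*\in\mathbb R^{2m}$, the retailer observes

$$Y_{ti}=\theta_i^{*\top}\kappa(q_{ti})+\sigma e_{ti}/\sqrt{\omega_{ti}}. \tag{2}$$

Here $\sigma>0$ and the $e_{ti}$ are independent standard normal variables. The precision $\omega_{ti}=\omega_i(q_{ti})$ is a known measurable function, bounded above and away from zero.

**Regret.** Write $q_i^*=Q_i(\theta_i^*)$ and

$$R_{T,i}=\sum_{t\le T}\big[r_i(\theta_i^*,q_i^*)-r_i(\theta_i^*,q_{ti})\big],\qquad R_T=\sum_iR_{T,i}.$$

Fix a known bound $\beta_\Theta$. We call $\theta$ *regular* if $\|\theta\|<\beta_\Theta$ and each $r_i(\theta_i,\cdot)$ has a unique maximizer, which is interior and has negative second derivative. Regular parameters form an open set.

**Case 1 (Mobile retail).** Let $q=\sqrt z$, where $z$ is the influence area of a store. Mean walking distance is proportional to $q$, so our demand is the CA of linear distance decay. The cost formulas (6)–(7) of Cao et al. (2025) give

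$$\mu_i(q)=|\mathcal X_i|(\bar r-a^f-c_rq),\qquad h_i(q)=|\mathcal X_i|b^f/q^2.$$

Here $|\mathcal X_i|$ is the district's area, $\bar r$ is unit revenue, $a^f$ and $b^f$ are handling and opening costs, and $c_r$ collects the routing constants. Suppose $N=\lfloor|\mathcal X_i|/q^2\rfloor\ge1$ stores each report sales $q^2\theta_i^{*\top}\kappa(q)$ with independent $N(0,\sigma^2)$ noise. Their mean sales per unit area follow (2) with $\omega_i(q)=Nq^4$, and the estimator below is the store-level ridge estimator of Cao et al. If $c_r|\beta_i|q^4<3b^f$ on $\mathcal I$, profit has negative second derivative throughout $\mathcal I$. ♣

**Case 2 (Pricing).** Taking $m=1$, $\mu(q)=q$, $h=0$ and $\omega=1$ gives dynamic pricing with linear demand. ♣

### 3.2 Challenges

**Loss of optimism.** The usual regret argument needs $J(\theta_t)\ge J(\theta^*)$ for the chosen parameter $\theta_t$. Linearization can violate this by the squared diameter of the ellipsoid. Without a long warm-up, we must prove that the diameter shrinks.

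**No steady exploration.** A day can contribute arbitrarily little information about the optimal spacing. Exploration must therefore be established over long periods.

## 4 The repeated-linearization algorithm

### 4.1 A learning framework

Let $\lambda>0$. The matrix $V_t$ is block diagonal, and its blocks and the ridge estimates are

$$V_{ti}=\lambda I+\sum_{s<t}\omega_{si}\kappa(q_{si})\kappa(q_{si})^\top,\qquad \hat\theta_{ti}=V_{ti}^{-1}\sum_{s<t}\omega_{si}Y_{si}\kappa(q_{si}).$$

Choose $c_\kappa>0$ so that $\operatorname{tr}V_t\le2m\lambda(1+c_\kappa(t-1))$ always holds. For $\delta\in(0,1/2]$, set

$$\Theta_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\gamma_t\},\qquad \gamma_t=\sqrt\lambda\beta_\Theta+\sigma\sqrt{2\log\tfrac1\delta+2m\log(1+c_\kappa(t-1))}. \tag{3}$$

For any policy and $\|\theta^*\|\le\beta_\Theta$, with probability at least $1-\delta$ we have $\theta^*\in\Theta_t$ for all $t$ (Abbasi-Yadkori et al. 2011, Theorem 2; Cao et al. 2025, Lemma 8).

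Put $\Phi(\mathbf q)=(\phi_i(q_i))_i$. By the envelope theorem, $\nabla J(\theta)=\Phi(\mathbf Q(\theta))$ at regular parameters.

> **Algorithm FL$(k,t_0)$**
>
> 1. On days $t\le t_0$, draw each $q_{ti}$ independently from a fixed distribution on $\mathcal I$ that is not a point mass.
> 2. On each later day, start from $\theta^{(0)}=\hat\theta_t$. With $\mathbf q^{(l)}=\mathbf Q(\theta^{(l)})$ and $w^{(l)}=\|\Phi(\mathbf q^{(l)})\|_{V_t^{-1}}$, compute
> $$\theta^{(l+1)}=\hat\theta_t+\frac{\gamma_t}{w^{(l)}}V_t^{-1}\Phi(\mathbf q^{(l)}),\qquad l=0,\dots,k-1. \tag{4}$$
> 3. Implement $\mathbf q_t=\mathbf q^{(k)}$, and write $w_t=w^{(k)}$.

Step (4) maximizes over $\Theta_t$ the linearization of $J$ at $\theta^{(l)}$. For $k=1$ it is the update in Lemma 1 of Cao et al. (2025). Throughout, $k\ge1$ and

$$p=\frac{k}{2k+2}\in\Big[\frac14,\frac12\Big),\qquad \nu=\frac{1-p}{p}=\frac{k+2}{k}.$$

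### 4.2 The best-known spacing

Fix a district and omit its index. Define $n_t,\bar q_t,\Lambda_t$ by

$$V_t=\begin{pmatrix}n_t&n_t\bar q_t\\ n_t\bar q_t&\Lambda_t+n_t\bar q_t^2\end{pmatrix}.$$

Then

$$S_t(q):=\|(-q,1)\|_{V_t}^2=\Lambda_t+n_t(q-\bar q_t)^2=\lambda(1+q^2)+\sum_{s<t}\omega_s(q_s-q)^2. \tag{5}$$

Thus $\bar q_t$ is the regularized mean of past spacings, and $\Lambda_t$ is their dispersion. The derivative of the squared confidence width $\|\phi(q)\|_{V_t^{-1}}^2$ is a positive multiple of

$$K_t(q)=\mu(q)(q-\bar q_t)+\mu' S_t(q)/n_t. \tag{6}$$

The *best-known spacing* $\tilde q_t$ is the real zero of $K_t$ nearest to $\bar q_t$. If there is none, set $\tilde q_t=\bar q_t$.

We work near a fixed regular parameter $\theta^0$, with $q^0=Q(\theta^0)$ and $H=-\partial_q^2r(\theta^0,q^0)$. Let $\mathcal B$ be the ball of sufficiently small radius $\varrho$ about $\theta^0$. Let $\mathcal B_0$ be a concentric ball of radius at most $\varrho/2$ on which $|Q-q^0|\le\varrho/2$ in every district. Countably many such balls $\mathcal B_0$ cover the regular parameters.

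Positive constants $c,C$ may depend on the model and on $\theta^0$, but never on $k,\delta,t_0,t$ or $T$. We write $A\asymp B$ for $cB\le A\le CB$.

A day $t>\max\{t_0,1/\varrho\}$ is *local* if $\Theta_t\subset\mathcal B$ and every district has $|\bar q_t-q^0|\le\varrho$ and $\Lambda_t/n_t\le\varrho$. This condition depends only on past data. Define

$$F(\theta,q)=\partial_qr(\theta,q)/H,\qquad y_t=F(\hat\theta_t,\tilde q_t),\qquad \iota_t=Y_t-\hat\theta_t^\top\kappa(q_t).$$

The trap is $y_t=0$.

**Lemma 1 (Multiplicative recursion).** On a local day,

$$|\tilde q_t-\bar q_t|\le C\Lambda_t/t,\qquad |y_t|\asymp|Q(\hat\theta_t)-\tilde q_t|\asymp|K_t(Q(\hat\theta_t))|.$$

Moreover, there are $d_t,g_t>0$, determined before that day's sales, such that

$$y_{t+1}=y_t(1-d_t+g_t\iota_t),\qquad |\tilde q_{t+1}-\tilde q_t|\le2d_t|y_t|,\qquad \frac{3\omega_t}{4n_t}\le d_t\le Cg_t, \tag{7}$$

$$\frac c{\Lambda_t}\Big(\frac{c\gamma_t}{w_t\Lambda_t}\Big)^k\le g_t\le\frac{C^{k+1}}{\Lambda_t}\Big(1+\frac{\gamma_t\sqrt t}{\Lambda_t}\Big)^k. \tag{8}$$

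Informally, each linearization magnifies the discrepancy by about $\sqrt t/\Lambda_t$. Least squares feeds it back with a further factor $1/\Lambda_t$. The resulting gain $(\sqrt t/\Lambda_t)^k/\Lambda_t$ equals one when $\Lambda_t=t^p$.

## 5 Regret analysis

### 5.1 Escape from the trap

If $\Lambda_t$ stays far below $t^p$, the factors in (7) are typically large. Since $y_t$ is bounded, this cannot continue.

**Lemma 2 (Escape).** There are constants $C_0,C_1$ with the following property. If $\theta^*\in\mathcal B_0$ and $t_0\ge C_0\log(1/\delta)$, then with probability at least $1-2\delta$:

(I) $\theta^*\in\Theta_t$ for all $t$;

(II) every day $t\ge C_1t_0$ is local;

(III) $\Lambda_t\ge c\max\{t_0,t^p\}$ in every district for all $t>t_0$.

We denote this event by $\mathcal E$.

**Theorem 1 (Regret with a short warm-up).** For every regular $\theta^*$ there are $C_0,C$ such that, for all $k\ge1$ and $t_0\ge C_0\log(1/\delta)$, with probability at least $1-2\delta$,

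$$R_T\le C\Big(t_0+T^{\frac12+\frac1{2k+2}}\log\frac T\delta\Big)\qquad\text{for all }T\ge2.$$

In particular, $k=\lceil\log T\rceil$ and $t_0=\lceil C_0\log(1/\delta)\rceil$ give $R_T=O(\sqrt T\log(T/\delta))$.

### 5.2 Exact regret exponents

In the next two lemmas, $\mathbb P$ is the joint law of the parameter and the data when $\theta^*$ is uniform on $\mathcal B_0$. The first says that an accurate guess requires dispersion.

**Lemma 3 (Accuracy requires dispersion).** For any policy, any day $t$, any real $q$ determined by earlier data, and any $x>0$,

$$\mathbb P\big(S_t(q)(q-q^*)^2\le x^2\big)\le Cx.$$

Taking $q=\bar q_t$ in this lemma and using (5) gives $S_t(q^*)\ge2x\sqrt{n_t}$ with probability at least $1-Cx$. This recovers the familiar fact that no policy has regret exponent below $1/2$.

The second lemma says that the algorithm stops moving when $\Lambda_t$ is well above $t^p$. Given $\epsilon\in(0,p)$, call day $t$ *quiet* for a district if it is local and $\Lambda_t\ge t^{p+\epsilon}$.

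**Lemma 4 (Freezing).** Fix $k$ and $\epsilon$. Let $\tau$ be a deterministic day, sufficiently large in terms of $k$ and $\epsilon$, with $\log(1/\delta)\le\tau^\epsilon$. There is a random variable $Z_\tau\in[1,\infty]$ satisfying $\mathbb P(Z_\tau>x)\le C/x+Ce^{-\tau^\epsilon}$ for all $x>0$, with the following property. If $Z_\tau<\infty$ and days $\tau,\dots,t'$ are quiet, then

$$|\tilde q_{t'}-\tilde q_t|\le CZ_\tau|y_\tau|(\tau/t)^{3/4}\qquad(\tau\le t\le t'). \tag{9}$$

These lemmas describe a cycle. With dispersion $L$, the algorithm freezes at distance about $L^{-1/2}$ from the optimum. It remains there until about day $L^{1/p}$, and then escapes and moves closer. Its history now contains two clusters of about $L^{1/p}$ spacings, separated by $L^{-1/2}$. The dispersion therefore jumps to $L^{1/p-1}=L^\nu$. For $k=1$, each cycle cubes it.

**Theorem 2 (Perpetual oscillation).** Fix $k$ and $\delta$. For Lebesgue-almost every regular $\theta^*$ and every fixed $t_0\ge C_0\log(1/\delta)$, with probability at least $1-2\delta$, every district satisfies

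$$\liminf_{T\to\infty}\frac{\log R_{T,i}}{\log T}=\frac12,\qquad \limsup_{T\to\infty}\frac{\log R_{T,i}}{\log T}=\frac12+\frac1{2k+2}.$$

The second equality then also holds for $R_T$.

**Theorem 3 (The warm-up sawtooth).** Fix $k$ and $a\in(0,1)$. Draw $\theta^*$ from any absolutely continuous distribution on the regular parameters. Run FL$(k,\lceil T^a\rceil)$ with $\delta=1/T$. Let $b$ be the first term of $a,a\nu,a\nu^2,\dots$ that is at least $p$. Then, as $T\to\infty$,

$$\frac{\log R_T}{\log T}\longrightarrow\max\{b,1-b\}\qquad\text{in probability}.$$

The limit is $1/2$ if and only if $a=\frac12\big(\frac k{k+2}\big)^j$ for an integer $j\ge0$.

## 6 Managerial insights

**A longer warm-up can hurt.** For CA-O Faster Learning, Theorem 3 gives the following values. The exponent is linear in $a$ between consecutive entries.

| Warm-up exponent $a$ | $1/18$ | $1/12$ | $1/6$ | $1/4$ | $1/2$ | $3/4$ |
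|---|---|---|---|---|---|---|
| Regret exponent | $1/2$ | $3/4$ | $1/2$ | $3/4$ | $1/2$ | $3/4$ |

After $T^{1/6}$ random days, a burst near day $T^{2/3}$ supplies the right amount of information. After $T^{1/4}$ random days, the burst is postponed until about the end of the horizon.

**One linearization often adds little.** Committing to the estimate after $t_0$ random days has regret $\tilde O(t_0+T/t_0)$. For every $a\ge1/4$, CA-O Faster Learning has exactly the exponent of this bound.

**Computation can replace random layouts.** Each additional linearization costs one CA solve. The worst-case exponents for $k=1,2,3$ are $3/4$, $2/3$ and $5/8$. Logarithmically many solves attain the optimal exponent without tuning the warm-up to the horizon.

These statements are asymptotic. They do not conflict with the Toronto study of Cao et al. (2025), in which distance sensitivity is known.

## 7 Conclusion

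Linearized optimism explores by amplifying noise. Stopping after $k$ linearizations raises the worst-case regret exponent by exactly $1/(2k+2)$ and makes regret a sawtooth function of the warm-up exponent.

Our analysis uses Gaussian noise, a continuous spacing, and two stationary unknown parameters per district. The lower bounds concern generic parameters. We have not treated parameters shared across districts, changing covariates, or the effect of discretizing the layout.

## A Notation and preliminaries

Write $S_t=S_t(q^*)$. The implicit function theorem and compactness show that, for small $\varrho$, the map $Q$ is $C^1$ on $\mathcal B$ and

$$r(\theta,Q(\theta))-r(\theta,q)\asymp(q-Q(\theta))^2\qquad(\theta\in\mathcal B,\ q\in\mathcal I). \tag{10}$$

For $\theta^*\in\mathcal B_0$, (5) thus gives $1+R_{t-1,i}\asymp S_t$. Also $|Q(\theta)-q^*|\le C\|\theta-\theta^*\|$ for every district parameter $\theta$, since $Q$ is bounded and is Lipschitz near $\theta^*$.

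We have $n_t\asymp t$. The sequence $\Lambda_t=\min_qS_t(q)$ is nondecreasing, has bounded increments, and satisfies $\lambda\le\Lambda_t\le Ct$. Since a block has determinant $n_t\Lambda_t$ and trace $\asymp t$, its smallest eigenvalue is $\asymp\Lambda_t$. If $\theta^*\in\Theta_t$, the district component of every $\theta\in\Theta_t$ is therefore within $C\gamma_t/\sqrt{\Lambda_t}$ of that of $\theta^*$. On the confidence event,

$$S_{t'}\le S_t+C\sum_{t\le s<t'}\gamma_s^2/\Lambda_s\qquad(t_0<t\le t'). \tag{11}$$

Here $\gamma_s^2\asymp\log(s/\delta)$, and $S_{t_0+1}\le Ct_0$. For $t'\ge t$, (5) also gives

$$\Lambda_{t'}=S_{t'}(\bar q_{t'})\ge S_t(\bar q_{t'})\ge n_t(\bar q_t-\bar q_{t'})^2. \tag{12}$$

Inverting a block gives $\kappa(q')^\top V_t^{-1}\kappa(q)=1/n_t+(q'-\bar q_t)(q-\bar q_t)/\Lambda_t$. Multiply by $\mu(q')$ and differentiate in $q'$. With $\chi_t(q)=\mu(q)+\mu'\cdot(q-\bar q_t)$, the result is

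$$\Lambda_t\,\phi'(q')^\top V_t^{-1}\kappa(q)=K_t(q')+\chi_t(q')(q-q'). \tag{13}$$

From (5) and (6),

$$n_{t+1}K_{t+1}(q)=n_tK_t(q)+\omega_t\big[\mu(q)(q-q_t)+\mu'\cdot(q-q_t)^2\big]. \tag{14}$$

Finally, the recursive least-squares formula is

$$\hat\theta_{t+1}-\hat\theta_t=\omega_t\iota_tV_{t+1}^{-1}\kappa(q_t)=\frac{\omega_t\iota_t}{1+\omega_t\|\kappa(q_t)\|_{V_t^{-1}}^2}V_t^{-1}\kappa(q_t). \tag{15}$$

## B Proofs in Section 4

**Proof of Lemma 1.** Write $A\simeq B$ if $A=(1+o(1))B$ as $\varrho\to0$, uniformly in all other quantities. Let $U=[q^0-\sqrt\varrho,q^0+\sqrt\varrho]$.

*Step 1: Locating the trap.* For $\theta\in\mathcal B$ we have $Q(\theta)\in U$, and $\partial_qF\simeq-1$ on $U$. Hence

$$F(\theta,q)\simeq Q(\theta)-q\qquad(\theta\in\mathcal B,\ q\in U). \tag{16}$$

For $s\in\{t,t+1\}$, locality of day $t$ gives $|\bar q_s-q^0|+\Lambda_s/n_s=O(\varrho)$. Thus $K_s'\simeq\chi_s\simeq\mu(q^0)$ on $U$, while $K_s(\bar q_s)=\mu'\Lambda_s/n_s$. It follows that $\tilde q_s$ is the unique zero of $K_s$ in $U$, and $|\tilde q_s-\bar q_s|\le C\Lambda_s/n_s$. Together with (16), this proves the first display of the lemma.

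*Step 2: Comparing widths.* We claim that

$$c/\sqrt t\le w^{(l)}\le Cw_t\qquad(0\le l\le k). \tag{17}$$

The lower bound follows from $\|\kappa(q)\|_{V_t^{-1}}^2\ge1/n_t$. For the upper bound, put

$$D_l=J(\hat\theta_t)-r_{\hat\theta_t}(\mathbf q^{(l)})\ge0,\qquad E_l=\max_{\theta\in\Theta_t}r_\theta(\mathbf q^{(l)})-J(\hat\theta_t)=\gamma_tw^{(l)}-D_l.$$

The maximum is attained at $\theta^{(l+1)}$, for which $\mathbf q^{(l+1)}$ is optimal. So $E_l$ is nondecreasing, and $E_0=\gamma_tw^{(0)}$. Applying (10) at $\theta^{(l)}$ and at $\hat\theta_t$ gives

$$r_{\theta^{(l)}}(\mathbf q^{(l)})\ge r_{\theta^{(l)}}(\mathbf q^{(0)})+cD_l\ge J(\hat\theta_t)-E_0+cD_l.$$

Hence $cD_l\le E_l+E_0\le2E_l$. Therefore $\gamma_tw^{(l)}=E_l+D_l\le CE_k\le C\gamma_tw_t$.

*Step 3: Amplification.* Let $u^{(l)}=q^{(l)}-\tilde q_t$. The function $F(\cdot,q)$ is affine with gradient $\phi'(q)/H$. By (4), (13) and (16), we have $u^{(0)}\simeq y_t$ and

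$$u^{(l+1)}\simeq F(\theta^{(l+1)},\tilde q_t)=y_t+G_lu^{(l)},\qquad G_l=\frac{\gamma_t\mu(q^{(l)})\chi_t(\tilde q_t)}{Hw^{(l)}\Lambda_t}>0.$$

Thus $u^{(l)}=P_ly_t$, where $P_0\simeq1$ and $P_{l+1}\simeq1+G_lP_l$. If $y_t=0$, all $u^{(l)}$ vanish, and we define the $P_l$ by these relations with equality. We obtain $P_k\ge1-o(1)$ and, by (17),

$$c\big(c\gamma_t/(w_t\Lambda_t)\big)^k\le P_k\le C^{k+1}\big(1+\gamma_t\sqrt t/\Lambda_t\big)^k.$$

*Step 4: Updating.* Put $u=q_t-\tilde q_t=P_ky_t$. By (14), $n_{t+1}K_{t+1}(\tilde q_t)\simeq-\mu(q^0)\omega_tu$. Hence $\tilde q_{t+1}-\tilde q_t\simeq\omega_tu/n_t$ and $q_t-\tilde q_{t+1}\simeq u$. Equations (13) and (15) give the exact identity

$$y_{t+1}=F(\hat\theta_t,\tilde q_{t+1})+\frac{\omega_t\chi_{t+1}(\tilde q_{t+1})}{H\Lambda_{t+1}}(q_t-\tilde q_{t+1})\iota_t.$$

Also $F(\hat\theta_t,\tilde q_{t+1})-y_t\simeq-(\tilde q_{t+1}-\tilde q_t)$. The recursion in (7) therefore holds with $d_t\simeq P_k\omega_t/n_t$ and $g_t\asymp P_k/\Lambda_t$. Both are known before the day's sales, because $V_{t+1}$ is. Fixing $\varrho$ small enough and using $\Lambda_t\le Cn_t$ gives all the bounds in (7) and (8). □

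## C Proofs in Section 5

### C.1 Proofs in Section 5.1

**Proof of Lemma 2.** Put $t_1=C_1t_0$. We choose a large integer $C_1$ first, then a constant $c_*$ in Step 3, and finally a large $C_0$. Work on the confidence event. By Hoeffding's inequality applied to the matrix entries, $V_{t_0+1}\succeq ct_0I$ except with probability $Ce^{-ct_0}$. Assume this too, so that $\Lambda_t\ge ct_0$ for $t>t_0$.

*Step 1: The algorithm does not start too close to the trap.* For $t_0<t\le t_1$, a large $C_0$ makes $\gamma_t\sqrt t/\Lambda_t$ as small as we wish and ensures $\Theta_t\subset\mathcal B$. Put $\hat q_t=Q(\hat\theta_t)$ and $\xi_t=|K_t(\hat q_t)|$.

Condition on the warm-up spacings. The district estimate $\hat\theta_{t_0+1}$ is Gaussian with covariance $\sigma^2V^{-1}(V-\lambda I)V^{-1}$, where $V=V_{t_0+1}$. Its density is at most $Ct_0$.

The polynomial $K_{t_0+1}$ is quadratic with leading coefficient $2\mu'$, or linear with slope $\mu$ if $\mu'=0$. For $x\le1$, the set $\{|K_{t_0+1}|\le x\}$ thus has length at most $C\sqrt x$. The gradient $\nabla Q=\phi'(Q)/|\partial_q^2r|$ is continuous and nonzero, so on the small ball $\mathcal B$ some fixed directional derivative of $Q$ is bounded away from zero. It follows that the event $\{\hat\theta_{t_0+1}\in\mathcal B,\ \xi_{t_0+1}\le e^{-t_0}\}$ has probability at most $Ct_0e^{-t_0/2}$.

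Next suppose that $\theta\in\mathcal B$ has district component $\hat\theta_t+xV_t^{-1}\kappa(q)$. Since $F(\hat\theta_t,\hat q_t)=0$, (13) and (16) give

$$|Q(\theta)-\hat q_t|\le C|x|(\xi_t+|q-\hat q_t|)/\Lambda_t.$$

For the iterates (4) we have $|x|\le\gamma_t\sqrt{n_t}$. Hence $|q^{(l+1)}-\hat q_t|\le\frac12(\xi_t+|q^{(l)}-\hat q_t|)$, and so $|q_t-\hat q_t|\le\xi_t$. Applying the same bound to (15), for $t_0<t<t_1$, gives $|\hat q_{t+1}-\hat q_t|\le C|\iota_t|\xi_t/t_0$. By (14) and the uniform Lipschitz bound for $K_{t+1}$ on $\mathcal I$,

$$\xi_{t+1}\ge\xi_t\big(1-C(1+|\iota_t|)/t_0\big).$$

On these days $|\iota_t|\le C(1+|e_t|)$. Except with probability $Ct_1e^{-ct_0}$, all the $|e_t|$ are at most $\sqrt{t_0}$, and every factor is at least $1/2$. Thus $\xi_{t_1}\ge e^{-t_1}$. If day $t_1$ is local, Lemma 1 gives $|y_{t_1}|\ge e^{-2t_1}$.

*Step 2: A logarithmic potential.* On a local day $s$, set

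$$\zeta_s=\log^+\frac{\sigma g_s/\sqrt{\omega_s}}{|1-d_s+g_s\iota_s|},$$

and set $\zeta_s=0$ on other days. Given the past, $1-d_s+g_s\iota_s$ is Gaussian, and the numerator is its standard deviation. The conditional probability that $\zeta_s>x$ is therefore at most $e^{-x}$, and the conditional mean of $e^{\zeta_s/2}$ is at most $2$. By Markov's inequality and a union bound, $\sum_{s\le t}\zeta_s\le4t$ for all $t\ge t_0$, except with probability $2e^{-t_0}$.

Assume these events in all districts. The total probability discarded is at most $\delta+Ct_1e^{-ct_0}\le2\delta$ for large $C_0$.

Suppose that $t\ge2t_1$ and that days $t_1,\dots,t$ are local. Let $\operatorname{avg}$ denote the average over $t_1\le s<t$, which has at least $t/2$ terms. Sum the logarithms of the absolute values in (7). Since $|y_t|\le C$ and $|y_{t_1}|\ge e^{-2t_1}$, we obtain

$$\operatorname{avg}\log g_s\le C. \tag{18}$$

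In each district, $\det V_{s+1}=\det V_s\,(1+\omega_s\|\kappa(q_s)\|^2_{V_s^{-1}})$, and these factors are bounded. Taking logarithms and summing gives the usual bound $\sum_{t_1\le s<t}w_s^2\le C\log t$. Jensen's inequality yields

$$\operatorname{avg}\log(1/w_s)\ge\tfrac12\log t-\tfrac12\log\log t-C.$$

For $3\le s\le t$ we have $\gamma_s^2\ge c\log s\ge c(s/t)\log t$. Since $\sum_{s\le t}\log(s/t)\ge-t$, it follows that $\operatorname{avg}\log\gamma_s\ge\frac12\log\log t-C$. Insert both bounds and $\Lambda_s\le\Lambda_t$ into (8) and (18):

$$(k+1)\log(c/\Lambda_t)+k\big(\tfrac12\log t-C\big)\le C.$$

Hence $\Lambda_t\ge c't^p$, with $c'$ independent of $k$, $C_0$ and $C_1$.

*Step 3: Locality persists.* Choose $c_*\le c'/2$ small enough that $\Lambda_s\ge ct_0$ implies $\Lambda_s\ge c_*s^p$ for $t_0<s\le2t_1$. Suppose inductively that the latter bound holds in all districts for $t_0<s\le t$, where $t\ge2t_1$. For these $s$,

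$$\frac{\gamma_s^2}{\Lambda_s}\le C\frac{\log(1/\delta)}{t_0}+C\frac{\log s}{c_*s^{1/4}}.$$

This is as small as we wish when $C_0$ is large, so $\Theta_s\subset\mathcal B$. For $t_1\le s\le t$, (11) gives

$$S_s/n_s\le C/C_1+C\max_{t_0<j\le t}\gamma_j^2/\Lambda_j\le\varrho^2/4.$$

By (5), $\Lambda_s/n_s\le\varrho$ and $|\bar q_s-q^*|\le\varrho/2$. Thus days $t_1,\dots,t$ are local. Step 2 now gives $\Lambda_{t+1}\ge c't^p\ge c_*(t+1)^p$, which closes the induction. □

**Proof of Theorem 1.** Take $\theta^0=\theta^*$. On $\mathcal E$, inequality (11) and Lemma 2(III) give

$$S_t\le C\big(t_0+t^{1-p}\log(t/\delta)\big). \tag{19}$$

Sum over districts at $t=T+1$. For the last assertion, $T^{1/(2k+2)}\le e^{1/2}$ when $k\ge\log T$. □

The same derivation gives (19) on $\mathcal E$ for every $\theta^*\in\mathcal B_0$.

### C.2 Proofs in Section 5.2

Let $\mathbb G$ be the joint law of the parameter and the data under the same policy when $\theta^*\sim N(0,\sigma^2\lambda^{-1}I)$. This prior density is bounded below on $\mathcal B_0$, so $\mathbb P\le C\mathbb G$. Under $\mathbb G$, the posterior before the sales of day $t$ is $N(\hat\theta_t,\sigma^2V_t^{-1})$.

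**Proof of Lemma 3.** If $q\notin\mathcal I$, then $S_t(q)(q-q^*)^2\ge c$. This case contributes nothing for small $x$, and the bound is trivial for other $x$.

Let $q\in\mathcal I$. Since $\phi'(q)^\top(-q,1)=\mu(q)$, the Cauchy–Schwarz inequality gives $\|\phi'(q)\|_{V_t^{-1}}\ge\mu(q)/\sqrt{S_t(q)}$. Under $\mathbb G$, the variable $\sqrt{S_t(q)}\,\partial_qr(\theta^*,q)$ is thus conditionally Gaussian with standard deviation at least $c$. When $\theta^*\in\mathcal B_0$, the event in the lemma forces its absolute value to be at most $Cx$. This has $\mathbb G$-probability at most $Cx$. □

**Proof of Lemma 4.** For $t\ge\tau$ we have $\gamma_t=O(t^{\epsilon/2})$. On a quiet day, (7), (8) and the identity $(k+1)p=k/2$ give

$$d_t+g_t=O\big(t^{-p-\epsilon}+t^{-(k/2+1)\epsilon}\big),$$

with constants depending on $k$ and $\epsilon$. For large $\tau$, this is at most $t^{-\epsilon}/4$.

Under $\mathbb G$ and given past data, $\iota_t$ is a centered Gaussian variable with bounded variance. By symmetry,

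$$M_t=\prod_{\substack{\tau\le s<t\\ s\text{ quiet}}}\Big(1+\frac{g_s\iota_s}{1-d_s}\mathbf 1\{|\iota_s|\le s^\epsilon\}\Big)$$

is a positive martingale with mean one. Set $Z_\tau=\sup_tM_t$ if $|\iota_s|\le s^\epsilon$ for all $s\ge\tau$, and $Z_\tau=\infty$ otherwise. The maximal inequality and Gaussian tails give $\mathbb G(Z_\tau>x)\le1/x+e^{-\tau^\epsilon}$ for large $\tau$.

Suppose that $Z_\tau<\infty$ and days $\tau,\dots,t'$ are quiet. Put $\Pi_t=\prod_{\tau\le s<t}(1-d_s)$. Then $y_t=y_\tau\Pi_tM_t$. Since $\omega_s/n_s\ge\log(n_{s+1}/n_s)$, (7) gives $\Pi_t\le(n_\tau/n_t)^{3/4}$. Finally, $d_s\Pi_s=\Pi_s-\Pi_{s+1}$, so

$$|\tilde q_{t'}-\tilde q_t|\le2Z_\tau|y_\tau|\sum_{t\le s<t'}d_s\Pi_s\le2Z_\tau|y_\tau|\Pi_t. \qquad\square$$

**Proof of Theorem 2.** By Fubini's theorem and a countable cover by balls $\mathcal B_0$, it suffices to prove both equalities $\mathbb P$-almost surely on $\mathcal E$. Fix a district and a small $\epsilon>0$. In this proof, constants may also depend on the fixed $k,\delta,t_0$.

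By Lemma 3 and the Borel–Cantelli lemma, almost surely on $\mathcal E$, all large $t$ that are powers of two satisfy

$$(\bar q_t-q^*)^2\ge t^{-\epsilon}/\Lambda_t,\qquad(\tilde q_t-q^*)^2\ge ct^{-1-\epsilon}. \tag{20}$$

Thus $S_t\ge\Lambda_t+ct^{1-\epsilon}/\Lambda_t\ge ct^{(1-\epsilon)/2}$. Since $S_t$ is nondecreasing and $\epsilon$ is arbitrary, the limit inferior is at least $1/2$. By (19), the limit superior is at most $1-p$.

*Infinitely many days are not quiet.* Suppose otherwise. By Borel–Cantelli, $Z_\tau<\infty$ for all large $\tau$, so (9) gives $|\tilde q_{t'}-\tilde q_t|=O(t^{-3/4})$ uniformly in $t'\ge t$. Lemma 1, (5) and (19) imply $\tilde q_{t'}\to q^*$. Hence $|\tilde q_t-q^*|=O(t^{-3/4})$, contradicting (20).

*The limit superior.* Round the non-quiet days down to powers of two. By monotonicity of $\Lambda_t$, infinitely many powers of two satisfy $\Lambda_t\le2t^{p+\epsilon}$. For these $t$, (20) gives

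$$(\bar q_t-q^*)^2\ge\tfrac12t^{-p-2\epsilon},$$

and so $S_t\ge ct^{1-p-2\epsilon}$. The limit superior is therefore $1-p$.

*The limit inferior.* For such a $t$, put $t'=\lceil t^{1+12\epsilon}\rceil$. By (19) and $p\ge1/4$,

$$(\bar q_{t'}-q^*)^2\le S_{t'}/n_{t'}\le Ct^{-p-3\epsilon}\log t.$$

This is negligible compared with $(\bar q_t-q^*)^2$, so (12) gives $\Lambda_{t'}\ge ct^{1-p-2\epsilon}$. Let $t''=\lceil t^{2-2p}\rceil$, which exceeds $t'$ when $\epsilon$ is small. By (11) and (19), for large $t$,

$$S_{t''}\le S_{t'}+Ct''\log t/\Lambda_{t'}\le t^{1-p+13\epsilon}\le(t'')^{1/2+13\epsilon}.$$

Letting $\epsilon\to0$ along a sequence completes the proof. □

**Proof of Theorem 3.** It suffices to prove convergence under $\mathbb P$ for each ball $\mathcal B_0$. Indeed, the conditional failure probability given $\theta^*$ then tends to zero locally in Lebesgue measure. Being bounded, it has integral tending to zero against any probability density.

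Write $A\prec B$, or $B\succ A$, if $\mathbb P(A\le T^\epsilon B)\to1$ for every $\epsilon>0$. We have $\mathbb P(\mathcal E)\to1$, and $\gamma_t\prec1$ up to any fixed power of $T$. Days defined by powers are rounded up. Fix a district, and put

$$\eta=\frac1{k+2},\qquad\tau(L)=L^{2-\eta}.$$

Note that $1/(1-p)=2-2\eta$. For $L=T^\ell$ with fixed $\ell\ge a$, consider the statement

$$\Lambda_{\tau(L)}\succ L\quad\text{and}\quad S_{\tau(L)}\prec L. \tag{$H_L$}$$

It holds for $L=T^a$, by Lemma 2(III) and (11). Whenever it holds, (11) and monotonicity give

$$S_t\prec L+t/L \tag{21}$$

for every deterministic $t$ bounded by a fixed power of $T$.

*Step 1: The frozen period.* We claim that $(H_L)$ implies

$$|\bar q_t-q^*|\succ L^{-1/2}\qquad\text{for }t=L^x,\quad 2\le x<1/p. \tag{22}$$

Put $\tau=\tau(L)$ and $s=L^2$. By (21), $\Lambda_s\prec L$. Lemma 3 then gives $|\bar q_s-q^*|\succ L^{-1/2}$.

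Choose $\epsilon\in(0,p)$ with $x(p+\epsilon)<1$. With probability tending to one, all days from $\tau$ to $t$ are quiet. By Lemma 1, the confidence bound and (5),

$$|y_\tau|\le C\big(|Q(\hat\theta_\tau)-q^*|+|q^*-\bar q_\tau|+|\bar q_\tau-\tilde q_\tau|\big)\prec L^{-1/2}+\sqrt{L/\tau}+L/\tau\prec L^{-1/2+\eta/2}.$$

Since $Z_\tau\prec1$, Lemma 4 yields

$$|\tilde q_t-\tilde q_s|\prec L^{-1/2+\eta/2}L^{-3\eta/4}=L^{-1/2-\eta/4}.$$

On both days $s$ and $t$, Lemma 1 and (21) give $|\tilde q-\bar q|\prec1/L$. These errors are polynomially smaller than $L^{-1/2}$, which proves (22).

*Step 2: The jump.* Assume $(H_L)$. For small $\epsilon>0$, put $t_\pm=L^{1/p\pm\epsilon}$. By (19),

$$S_{t_+}\prec t_+^{1-p}\prec L^{\nu+\epsilon},\qquad(\bar q_{t_+}-q^*)^2\prec t_+^{-p}\prec L^{-1-p\epsilon}.$$

On the other hand, $|\bar q_{t_-}-q^*|\succ L^{-1/2}$ by (22). Inequality (12) gives

$$\Lambda_{t_+}\succ t_-/L\succ L^{\nu-\epsilon}. \tag{23}$$

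Put $L'=L^\nu$. Since $L^{1/p}=(L')^{2-2\eta}$, we have $t_+\le\tau(L')$ for small $\epsilon$. Monotonicity and (11) give

$$\Lambda_{\tau(L')}\succ L'L^{-\epsilon},\qquad S_{\tau(L')}\prec L'L^\epsilon+\tau(L')L^\epsilon/L'\prec L'L^\epsilon.$$

The day $\tau(L')$ does not depend on $\epsilon$, so $(H_{L'})$ follows.

*Step 3: The horizon.* Finitely many applications of Step 2 establish $(H_L)$ for $L=T^b$. By (21), $S_{T+1}\prec T^{\max\{b,1-b\}}$. For the lower bound there are three cases.

- If $p\le b\le1/2$, use (22) with $x=1/b$, or with $x$ arbitrarily close to $1/p$ when $b=p$. By (5) and monotonicity, $S_{T+1}\succ T^{1-b}$.
- If $b>1/2$ and $b=a$, then $S_{T+1}\ge\Lambda_{t_0+1}\succ T^b$.
- If $b>1/2$ and $b\ne a$, then $b/\nu<p$, so $b<1-p$. The preceding level $L_-=T^{b/\nu}$ has $L_-^{1/p}=T^{b/(1-p)}$. Its day $t_+$ therefore precedes $T$ for small $\epsilon$, and (23) gives $S_{T+1}\succ T^b$.

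Since $1+R_{T,i}\asymp S_{T+1}$ in each of the $m$ districts, the theorem follows. □

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24, 2011.

M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). *Algorithmic Learning Theory*, 2025. arXiv:2502.08870.

J. Cao, W. Qi, and Y. Zhang. Online facility location: Running stores on wheels with spatial demand learning. *Les Cahiers du GERAD* G–2025–45, 2025.

X. Chen and W. Xie. Asymptotic optimality of hexagonal layouts in Euclidean location–routing. arXiv:2611.38388, 2026.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *Conference on Learning Theory*, 2008.

A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60(3), 2014.

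M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research* 11, 2010.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5), 2014.

N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research* 66(4), 2018.

H. Konno. A cutting plane algorithm for solving bilinear programs. *Mathematical Programming* 11, 1976.

P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control* 35(4), 1990.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3(1), 1982.

Y. Ouyang and C. F. Daganzo. Discretization and validation of the continuum approximation scheme for terminal system design. *Transportation Science* 40(1), 2006.

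R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18(2), 1990.

N. Platt, E. A. Spiegel, and C. Tresser. On-off intermittency: A mechanism for bursting. *Physical Review Letters* 70(3), 1993.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research* 35(2), 2010.

J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control* 22(3), 1977.

R. Zhang, H. Hadiji, and R. Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. *Conference on Learning Theory*, 2025. arXiv:2502.17175.
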